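# Stability as an Unlearning Tool: A Square-Root Rate for Metropolis Learners and Its Oracle Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a stable certified unlearner is itself stable (Anonymous, 2027). We study the converse: what does it cost to unlearn a stable learner? Consider warm-started Metropolis training on $n$ records at inverse temperature $\beta$, with any loss in $[0,1]$, and let $\tau\asymp\beta^{3/2}/n$. For nonadaptive deletions, we give an unlearner whose every release is within total variation $\gamma$ of retraining. Its expected cost per deletion is an $O(\tau/\sqrt\gamma)$ fraction of retraining, at every training horizon and without convexity, smoothness or mixing. Stability alone gives $O(\tau/\gamma)$.

We prove two lower bounds for algorithms with oracle access to the initialization, the proposals and the loss. First, the amortized rate $\tau/\sqrt\gamma$ is optimal up to $\sqrt{\log n}$ for long horizons, small $\gamma$, $16\log n\le\beta\le n$ and at most $n/\beta$ deletions. Second, stability does not imply efficient exact unlearning, even if the learner may be redesigned. On one family of problems an $O(\log n/\sqrt n)$-stable learner is accurate. Yet every accurate learner with a prescribed polynomial training overhead must pay the retraining cost per exact deletion, up to logarithms.

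## 1 Introduction

Certified unlearning asks for a model that is indistinguishable from one retrained without the deleted records (Guo et al., 2020). The Conversion Theorem of Anonymous (2027) turns such a certificate, together with stability of the unlearner, into stability of the learner. Its contrapositive identifies instability as an obstruction to unlearning. For expansive nonconvex dynamics, that paper obtains no shallow unlearner with a guarantee uniform in the training horizon.

There is a reason to expect instability to be the only obstruction. If a deletion moves the output law by $\tau$ in total variation, a maximal coupling keeps the old model with probability $1-\tau$ and still reproduces retraining exactly. Ullah et al. (2021) base exact unlearning on this observation, and note that the coupling might not be efficient.

**Question.** Does a stable learner admit a cheap unlearner, and how does the cost depend on the certificate?

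We answer this for Metropolis learners on arbitrary bounded losses. With small Gaussian proposals and a smooth loss, these learners approximate Langevin dynamics (Gelfand & Mitter, 1991).

A deletion changes both how long the chain waits at each state and which moves it prefers. The first change can be undone exactly by rewinding the stored path. The second can be cancelled to first order by occasionally retraining with an exaggerated deletion. The remaining second-order error is a variance, so further randomization cannot cancel it. This gives both the algorithm and the lower bounds.

The paper has three results.

1. **An unlearner for every horizon** (Theorem 1). A certificate $\gamma$ costs an $O(\tau/\sqrt\gamma+1/n)$ fraction of retraining per nonadaptive deletion.
2. **A nearly matching oracle lower bound** (Theorem 2). It holds for long horizons and streams of at most $n/\beta$ deletions, and allows unlimited memory.
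3. **A separation of stability from exact unlearning** (Theorem 3). In the same oracle model, it applies to every accurate learner with a prescribed polynomial training overhead. On the hard family, substantial savings begin at $\gamma=\tilde\Theta(1/n)$.

## 2 Preliminaries

Appendix A discusses earlier work. Appendices B–E contain the proofs.

### 2.1 Notations

**Basic notations.** The parameter space $\Theta$ is standard Borel, and the loss $\mathcal L(\theta,z)\in[0,1]$ is measurable. We write $R$ for population risk and $R_S$ for empirical risk. Positive constants $c,C$ may change between occurrences.

**Datasets.** Training uses a dataset $S_0$ of $n$ records. A stream deletes $m\le n/2$ records one at a time, leaving $S_1,\dots,S_m$. The stream does not depend on the releases.

**Algorithms.** A problem specifies an initial law $\nu$ and a proposal kernel $K$ that is reversible for a prior $\mu$. Algorithms access the problem and the data through three oracles.

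- A draw from $\nu$ costs $1$.
- A draw from $K(\theta,\cdot)$ costs $1$.
- An evaluation of $\mathcal L(\theta,z_i)$ costs $1/n$.

Other computation and memory are free. An algorithm may query or output any point of $\Theta$, and may query deleted records.

### 2.2 Definitions

**Definition 1 (Metropolis learner).** Let $U_S(\theta)$ be a known bounded function of $|S|$ and $R_S(\theta)$. The learner $\mathcal A$ starts from $\nu$. At the times of a rate-one Poisson process, it proposes $\theta'\sim K(\theta,\cdot)$ and accepts with probability $\min\{1,e^{U_S(\theta)-U_S(\theta')}\}$. It outputs its state at time $T\ge1$, at expected cost $\Theta(T)$.

Let $\pi_U\propto e^{-U}\mu$ be the Gibbs law. We assume that, for dataset sizes in $[n/2,n]$ and some $\kappa>0$, $B\ge1$,
$$\|U_S-U_{S\setminus z}\|_\infty\le\kappa,\qquad \nu\le e^B\pi_{U_S}.$$
The *stability scale* is $\tau:=\kappa\sqrt B$.

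The *standard learner* has $U_S=\frac\beta n\sum_{z\in S}\mathcal L(\cdot,z)$, with $\beta\ge1$ and $\nu\le e^\beta\mu$. This includes initialization at the prior. We take $\kappa=\beta/n$ and $B=2\beta$, so $\tau=\sqrt2\,\beta^{3/2}/n$.

**Definition 2 ($\gamma$-certified unlearner).** An unlearner has a training phase and then processes the stream, releasing $\theta_0,\dots,\theta_m$. It is $\gamma$-certified for a learner $\mathcal A$ if, for every dataset, stream and $j$,
$$\mathrm{TV}\big(P_{\theta_j},P_{\mathcal A(S_j)}\big)\le\gamma .$$
The case $\gamma=0$ is *exact* unlearning.

This is $(0,\gamma)$-certified unlearning for each release. Conversely, an $(\epsilon,\delta)$ certificate implies $\gamma\le\epsilon/2+\delta$, so our lower bounds cover those certificates too.

## 3 Converting Learning Stability to Cheap Unlearning

### 3.1 Separating Waiting Times from Barriers

For bounded $U$ and bounded symmetric $W$, the *$(U,W)$-process* starts from $\nu$ and has generator
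$$L_{U,W}f(x)=\int e^{U(x)-W(x,y)}\big(f(y)-f(x)\big)K(x,dy).$$
It is reversible for $\pi_U$. Write $\rho(U,W)$ for its law at time $T$. The barrier $W$ determines the law of the sequence of visited states, while $U$ affects only the waiting times. The Metropolis learner has $W(x,y)=\max\{U(x),U(y)\}$.

**Proposition 1 (Second-order dependence on barriers).** *Suppose $\nu\le e^B\pi_U$ with $B\ge1$. For each $W$ and $T$ there is a linear map $D$, with values in signed measures, such that every bounded symmetric $H$ satisfies*
$$\|\rho(U,W+H)-\rho(U,W)-D[H]\|_1\le eB\|H\|_\infty^2 .$$

The same method gives a first-order estimate, which serves as our baseline.

**Lemma 1.** *A Metropolis learner satisfies $\mathrm{TV}(P_{\mathcal A(S)},P_{\mathcal A(S\setminus z)})\le8\tau$.*

Periodic retraining therefore gives certificate $\gamma$ at an amortized $O(\tau/\gamma)$ fraction of retraining.

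### 3.2 Rewinding and Overshooting

Put $U_j=U_{S_j}-j\kappa$ and $W_j(x,y)=\max\{U_j(x),U_j(y)\}$. The shift by $j\kappa$ does not alter the Metropolis process. It places all increments of $U_j$ and $W_j$ in $[-2\kappa,0]$.

**Algorithm 1 (parameter $q$).** Run the learner. Store its path and the empirical risk of each visited state. Set $\tilde W_0=W_0$. At deletion $j$, independently choose one of two steps.

- **Rewind, with probability $1-q$.** Keep $\tilde W_j=\tilde W_{j-1}$. Multiply the time spent at each stored state $x$ by $e^{U_{j-1}(x)-U_j(x)}\ge1$, and cut the path at time $T$.
- **Overshoot, with probability $q$.** Set
$$\tilde W_j=W_{j-1}+(W_j-W_{j-1})/q,$$
and replace the path by a fresh run of the $(U_j,\tilde W_j)$-process.

Release the state at time $T$.

A rewind makes no proposals and evaluates only the deleted record's loss. The overshoot makes $\mathbb E\tilde W_j=W_j$, which removes the linear term of Proposition 1.

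**Theorem 1 (Square-root rate).** *For every Metropolis learner, horizon $T$ and $\gamma\in[0,1]$, Algorithm 1 with*
$$q=\min\{1,6\tau/\sqrt\gamma\}$$
*is $\gamma$-certified. In expectation, training costs $O(T)$ and each deletion costs $O((q+1/n)T)$.*

For example, take the standard learner with polylogarithmic $\beta$ and $\gamma=1/n$. The baseline retrains after every deletion. Theorem 1 uses an $\tilde O(n^{-1/2})$ fraction of that work, however slowly the chain mixes.

## 4 When Unlearning Costs as Much as Retraining

### 4.1 The Square-Root Rate Is Nearly Tight

**Theorem 2 (Fixed learner).** *There is an absolute $c>0$ with the following property. Let $n$ be sufficiently large, and let*
$$16\log n\le\beta\le n,\qquad T\ge n^5,\qquad m\le n/\beta,\qquad \gamma\le c .$$
*There are a finite family of problems, a dataset and a stream of $m$ deletions such that every unlearner that is $\gamma$-certified for the standard learner throughout the family has, on some problem, expected total cost at least*
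$$cT\left(1+m\min\left\{1,\frac{\tau}{\sqrt{\gamma\log n}}\right\}\right).$$
*The total includes training.*

In the construction, the state secretly records a few independent samples from the path that produced it. One sample measures a path average. A product of two measures its second moment. A certificate $\gamma$ therefore forces this average to concentrate near its retrained value, at a scale proportional to $\sqrt\gamma$. Once deletions move that value further, a new path is needed.

### 4.2 Changing the Learner Does Not Help

Theorem 2 leaves open whether another accurate learner could be easier to unlearn. The next result excludes this.

**Theorem 3 (Stable but not efficiently unlearnable).** *Fix an integer $a\ge1$. For sufficiently large $n$, put $T=n^{2a+9}$. There is a family of problems, each with a data distribution, with the following properties. Call a learner accurate if its expected excess population risk is at most $1/8$ on every problem and every sample size in $[n/2,n]$. Constants depend only on $a$.*

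*(i) Some accurate Metropolis learner has cost $O(T)$ and $\tau=O(\log n/\sqrt n)$. For each $\gamma\in(0,1]$, it has a $\gamma$-certified unlearner with expected cost $O(T\log n/\sqrt{n\gamma})$ per deletion.*

*(ii) Take any accurate learner and any unlearner that is $\gamma$-certified for it throughout the family, with*
$$\gamma\le c/(n\log^4n).$$
*Suppose the learner and the unlearner's training phase each have expected cost at most $n^aT$. Then on some problem, deleting $\lfloor n/2\rfloor$ records in uniformly random order has expected amortized cost at least $cT/\log^4n$ per deletion, excluding training.*

In this family, a maximal coupling would change the model on only an $O(\log n/\sqrt n)$ fraction of deletions. Exact unlearning nevertheless costs almost a full retraining per deletion.

## 5 Conclusion

Warm-started Metropolis learners with $\tau\to0$ can be unlearned at a vanishing fraction of retraining, with a vanishing certificate and no contraction assumption. In the oracle model, these savings can disappear when the certificate reaches about $\tau^2$. Instability is therefore not the only obstruction to unlearning.

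Algorithm 1 keeps a secret path and certifies each release separately. It does not cover adaptive requests, joint releases or unadjusted noisy gradient descent. The lower bounds treat the proposal kernel as an oracle, so faster methods may exist for particular explicit kernels.

## A Related Work

**(a) Unlearning through stability.** Ullah et al. (2021) and Ullah & Arora (2023) obtain exact unlearning by coupling entire training transcripts. At a fixed noise level, their recomputation bounds grow with the horizon. The former also derives approximate unlearning from group privacy, which is the idea behind our baseline. Theorem 3 shows that stability of the output alone does not suffice for efficient exact unlearning.

**(b) Nonconvex dynamics.** Langevin unlearning (Chien et al., 2024) depends on log-Sobolev constants that can be exponentially poor. Rewind-to-delete (Mu & Klabjan, 2025) replays updates from a checkpoint, with sensitivity exponential in the horizon. For bounded losses, Li et al. (2020) prove time-uniform $1/n$ generalization bounds that are exponential in $\beta$. Harel et al. (2025) obtain $\sqrt{\beta/n}$ without mixing. Our warm-start setting follows theirs.

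**(c) Lower bounds.** Anonymous (2027) treats particular anchored constructions. Van Waerebeke et al. (2025) treat strongly convex first-order unlearning without the forget set, and Radić et al. (2026) bound memorization. Closest in spirit is the cryptographic separation of privacy from replicability by Bun et al. (2023), which uses rerandomizable encryption.

**(d) Imported techniques.** The two-point inequality in Lemma B.1 is due to Liskevich & Perelmuter (1995). For complex coefficients, see Cialdea & Maz'ya (2005). Sensitivity to barriers is studied by Hermon & Peres (2018) and Ptaszyński et al. (2024). Time changes and inverse-probability weighting are classical, and negative weights on forgotten data are used heuristically by Kurmanji et al. (2023). Random names follow Shoup (1997). The Beta-prior fingerprinting identity comes from Steinke & Ullman (2017), and Attias et al. (2024) use fingerprinting to trace many records.

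## B Proofs of the Upper Bounds

Fix $U$ with $\nu\le e^B\pi_U$. Put $p=1+1/B$ and $f_0=d\nu/d\pi_U$, and take norms with respect to $\pi_U$. Since $\|f_0\|_p^p\le e^{B(p-1)}$, we have $\|f_0\|_p\le e$. By reversibility, $\rho(U,W)$ has density $e^{TL_{U,W}}f_0$. All generators are bounded operators, which justifies the differentiations below.

**Lemma B.1.** *If $W$ is bounded, symmetric and complex, with $|\operatorname{Im}W|\le B^{-1/2}$, then $e^{tL_{U,W}}$ is a contraction on $L^p$ for every $t\ge0$.*

*Proof.* Let $F(w)=w|w|^{p-2}$ on $\mathbb C$, with $F(0)=0$. At $w\ne0$, its real derivative multiplies radial vectors by $(p-1)|w|^{p-2}$ and tangential vectors by $|w|^{p-2}$.

Let $v$ have radial and tangential components $v_1,v_2$. The number $v\,\overline{dF_w(v)}$ has real part $|w|^{p-2}((p-1)v_1^2+v_2^2)$. Its imaginary part has modulus $|w|^{p-2}(2-p)|v_1v_2|$, which is at most $\sqrt B/2$ times the real part. Integrating along a segment gives
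$$|\operatorname{Im}\zeta|\le\tfrac{\sqrt B}{2}\operatorname{Re}\zeta,\qquad \zeta=\zeta(w,w'):=(w-w')\overline{(F(w)-F(w'))}.$$
Segments through zero follow by continuity. Since $\tan(B^{-1/2})\le2B^{-1/2}$, we obtain $\operatorname{Re}(e^{-W}\zeta)\ge0$.

Let $f_t=e^{tL_{U,W}}f$ with $f$ bounded, and let $Z=\int e^{-U}d\mu$. Symmetry gives
$$\frac d{dt}\|f_t\|_p^p=-\frac p{2Z}\operatorname{Re}\iint e^{-W(x,y)}\zeta\big(f_t(x),f_t(y)\big)\,\mu(dx)K(x,dy)\le0 .$$
Bounded functions are dense in $L^p$, so the claim follows. ∎

**Proof of Proposition 1.** The map $\Phi(s)=e^{TL_{U,W+sH}}f_0$ is entire with values in $L^1$. By Lemma B.1, its norm is at most $e$ on the strip $|\operatorname{Im}s|\le(\sqrt B\|H\|_\infty)^{-1}$. Cauchy's estimates give, for real $s$,
$$\|\Phi'(s)\|_1\le e\sqrt B\|H\|_\infty,\qquad \|\Phi''(s)\|_1\le2eB\|H\|_\infty^2. \tag{1}$$
Duhamel's formula shows that $D[H]:=\Phi'(0)\pi_U$ is linear in $H$. Apply Taylor's formula on $[0,1]$. ∎

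**Proof of Lemma 1.** First change the barrier. By (1), this moves the law by at most $e\tau$ in $L^1$.

Next change the potential along $U+sh$, where $s\in[0,1]$ and $\|h\|_\infty\le\kappa$. By Hölder's inequality, $\pi_{U+sh}$ dominates the weighted geometric mean of its endpoints. Thus $\nu\le e^B\pi_{U+sh}$ throughout.

Fix $s$, and let $L$ be the generator and $f_t$ the density at time $t$. Since $\partial_sL=hL$, the derivative of the final law has density
$$u=\int_0^T e^{(T-t)L}L(hf_t)\,dt .$$
Adding an imaginary constant to $W$ in Lemma B.1 shows that $e^{tL}$ contracts $L^p$ for $|\arg t|\le B^{-1/2}$. Cauchy's estimate then gives $\|Le^{tL}\|_{p\to p}\le2\sqrt B/t$ for $t>0$.

The integral over $[0,T/2]$ therefore has $L^p$ norm at most $2e\tau\log2$. Integration by parts turns the remainder into
$$e^{TL/2}(hf_{T/2})-hf_T+\int_{T/2}^Te^{(T-t)L}(hLf_t)\,dt,$$
whose norm is at most $2e\kappa+2e\tau\log2$. Integrating over $s$ and adding the barrier term bounds total variation by $\frac e2(3+4\log2)\tau<8\tau$. ∎

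**Proof of Theorem 1.** If $q=1$, the algorithm retrains exactly. Assume $q<1$.

*The stored path.* We have $L_{U_j,W}=e^{U_j-U_{j-1}}L_{U_{j-1},W}$. A rewind therefore converts a $(U_{j-1},W)$-process into a $(U_j,W)$-process. It only lengthens waiting times, so the stored path still covers $[0,T]$. By induction, conditionally on the choices between the two steps, $\theta_j$ has law $\rho(U_j,\tilde W_j)$.

*The certificate.* A second induction gives
$$\mathbb E\tilde W_j=(1-q)W_{j-1}+qW_{j-1}+(W_j-W_{j-1})=W_j .$$
Let $A$ count the deletions since the last fresh run. It is dominated by a geometric variable, so $\mathbb EA^2\le2/q^2$. Also $\|\tilde W_j-W_j\|_\infty\le2\kappa(1/q+A)$. Hence
$$\mathbb E\|\tilde W_j-W_j\|_\infty^2\le24\kappa^2/q^2 .$$
Apply Proposition 1 at $(U_j,W_j)$ and average over the finitely many values of $\tilde W_j$. The linear term vanishes, leaving
$$\mathrm{TV}\big(P_{\theta_j},P_{\mathcal A(S_j)}\big)\le12e\,\tau^2/q^2\le\gamma .$$

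*The cost.* In an overshoot, $e^{U_j(x)-\tilde W_j(x,y)}\le e^{2\kappa/q}\le e^{1/3}$. The process can thus be simulated by thinning proposals made at rate two, at expected cost $O(T)$. A rewind updates $O(T)$ stored empirical risks in expectation, using one loss evaluation each. It costs $O(T/n)$. ∎

## C Constructing Hard Problems

We first design an irreversible kernel, and then make it reversible and hide its states.

**Lemma C.1 (Adding rare reverse moves).** *Let $K=K_0+K_1$ be a Markov kernel on a finite set, with $K_0,K_1\ge0$. Suppose that $K_1^{M+1}=0$, that the row sums of $K_1$ are at most $r$, and that $K_0$ is reversible for each measure $\nu K_1^j$, $j\ge0$. For $Q>1$, after discarding unreachable states, there are a probability $\mu$ and a $\mu$-reversible kernel $\tilde K\ge(1-1/Q)K$ with*
$$\nu\le\mu\sum_{j=0}^M(rQ)^j .$$
*The added transitions are reversed $K_1$ moves and self-loops.*

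*Proof.* Put $\bar\mu=\sum_{j=0}^MQ^j\nu K_1^j$. Then $\bar\mu\ge\nu$, $\bar\mu K_1\le\bar\mu/Q$, and $K_0$ is $\bar\mu$-reversible. In particular, $K$ preserves the support of $\bar\mu$.

On this support, $K_1^*(y,x)=\bar\mu(x)K_1(x,y)/\bar\mu(y)$ has row sums at most $1/Q$. Complete $(1-1/Q)(K+K_1^*)$ with self-loops, and normalize $\bar\mu$. ∎

**Random names.** For large $N$, assign each state a block of $N$ names in $\Theta=[N^2]$, with the blocks disjoint and uniformly random. The samplers for $\nu$ and $\tilde K$ return a uniform name from the block of the sampled state. All other names are *inert*: they have prior mass zero, loss one and only a self-loop.

This preserves reversibility and the warm-start bound. The state behind the Metropolis learner's current name follows the original Metropolis process. Our families contain all namings.

**The ideal run.** In the ideal run, transitions follow $K$. Each draw from $\nu$ creates a root of a forest, and each proposal creates a child of the queried node. Each node receives a fresh random name, independently of its state. Unissued names are treated as inert. The run stops before its cost exceeds $Q$, and any remaining releases are inert.

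**Lemma C.2.** *If an algorithm has expected cost at most $2Q/n^2$, then, for large $N$ and a random naming, its real and ideal runs can be coupled to agree except with probability $5n^{-2}$. Agreement includes the states behind the releases.*

*Proof.* The cost exceeds $Q$ with probability at most $2n^{-2}$. Each proposal can be coupled to $K$ with failure probability $1/Q$, contributing at most $2n^{-2}$ in total.

Reveal the naming only as needed. A sampler repeats a name with probability at most $Q^2/N$. Otherwise its answer is uniform among the names not yet examined. The number of submitted names is bounded independently of $N$, and each unissued name is non-inert with probability $O(1/N)$. Take $N$ large. ∎

**Registers.** Our states contain a current *feature* $\xi$ and some initially blank *registers*. A move draws a fresh uniform feature. It also copies the old feature into each blank register, independently with probability $\lambda$. Losses do not depend on registers.

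A node has *depth* $d$ if the features along its path are $\xi_1,\dots,\xi_d$. In the ideal run, the copying coins affect nothing that the algorithm sees. Conditionally on all other randomness, the registers of a released node are therefore independent, with
$$\Pr(\text{the register copied }\xi_t)=w_t:=\lambda(1-\lambda)^{t-1},\qquad t<d. \tag{2}$$
Inert releases count as having depth zero and blank registers.

## D Proof of Theorem 2

**Construction.** Set
$$k=\Big\lfloor\frac\beta{16\log n}\Big\rfloor,\qquad \lambda=\frac{40\log n}T,\qquad Q=n^3T .$$
Features are uniform bits. There are $2k$ registers with copying probability $\lambda$, and one *clock* register with copying probability $1/T$. Under $\nu$, the feature is uniform and all registers are blank.

Let $K_1$ consist of the moves that fill a register. After such a move, the feature is uniform given the registers. Lemma C.1 thus applies with $M=2k+1$ and $rQ\le(2k\lambda+1/T)Q\le n^5$. It gives $\nu\le n^{16k}\mu\le e^\beta\mu$.

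Records are bits, and the loss is $z\xi$. The dataset has $m$ ones, which the stream deletes. Hence
$$U_{S_j}=a_j\xi,\qquad a_j=(m-j)\beta/n\in[0,1].$$
We may assume that the unlearner's expected cost is at most $2nT$ on every problem, since otherwise the theorem holds. Lemma C.2 then applies to both the unlearner and retraining.

**Step 1: the retrained path.** For a node of depth $d$, define $Y=\sum_{t<d}w_t\xi_t$.

Under retraining, the accepted features form a two-state chain. The next feature equals one with probability $1/(1+e^{a_j})$ from zero, and with probability $1/2$ from one. The chain has second eigenvalue in $[0,1/4]$ and stationary mean
$$y_j=\frac2{3+e^{a_j}}\in[1/3,1/2],\qquad |y_j-y_{j'}|\ge\frac{\beta|j-j'|}{8n}. \tag{3}$$

Proposals of feature zero arrive at rate $1/2$ and are always accepted. Thus $d-1\ge T/4$ except with probability $e^{-cT}$. Geometric decay of correlations and $\sum w_t^2\le\lambda$ give
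$$\mathbb E(Y-y_j)^2\le C\lambda+Cn^{-20}. \tag{4}$$
The clock is filled with probability at least $1-e^{-1/4}-o(1)>0.21$.

**Step 2: a certificate forces concentration.** Fix $j$, and let
$$G(u)=\Pr\big(\mathrm{Bin}(k,u)\ge\lceil ky_j\rceil\big).$$
Its derivative is $k\Pr(\mathrm{Bin}(k-1,u)=\lceil ky_j\rceil-1)\in[0,k]$. Stirling's formula gives $G'(u)\ge c\sqrt k$ when $|u-y_j|\le1/(4\sqrt k)$.

Split the $2k$ registers into two groups of $k$. Let $\psi_i$ indicate that group $i$ contains at least $\lceil ky_j\rceil$ ones. By (2), the test
$$\varphi=(\psi_1-G(y_j))(\psi_2-G(y_j))\in[-1,1]$$
satisfies $\mathbb E\varphi=\mathbb E(G(Y)-G(y_j))^2$ in every ideal run.

For retraining, (4) and $T\ge n^5$ bound this by $O(n^{-2})$. The certificate therefore gives, for the unlearner's release,
$$\mathbb E(G(Y)-G(y_j))^2\le C\gamma',\qquad \gamma':=\gamma+n^{-2}.$$

Set $s=C_1\sqrt{\gamma'/k}$ with $C_1$ a large constant. For small $\gamma$ and large $n$, we have $n^{-2}\le s\le1/(4\sqrt k)$. Monotonicity of $G$ and Markov's inequality give $\Pr(|Y-y_j|>s)\le0.04$.

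The certificate also forces the clock to be filled with probability at least $0.2$. At depth $d$, this probability is at most $d/T$. Hence $\Pr(d>T/10)\ge0.1$.

Call release $j$ *good* if the coupling holds, $d>T/10$ and $|Y-y_j|\le s$. Each release is good with probability at least $0.05$.

**Step 3: counting paths.** Put $g=\lceil32sn/\beta\rceil$, and consider releases $0,g,2g,\dots$. By (3), their values $y_j$ differ by at least $4s$. Two good releases among them have values of $Y$ differing by at least $2s$.

If they shared an ancestor at depth $\lceil T/20\rceil$, these values would differ by at most $(1-\lambda)^{T/20}\le n^{-2}$. So each good release accounts for at least $T/21$ separate proposals. The expected cost, averaged over namings, is at least $cT(1+\lfloor m/g\rfloor)$. Finally,
$$g\le C+C\frac n\beta\sqrt{\frac\gamma k}\le C\Big(1+\frac{\sqrt{\gamma\log n}}\tau\Big).$$
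Some naming therefore has the claimed cost. ∎

## E Proof of Theorem 3

### E.1 Construction

Set
$$Q=n^{a+2}T,\quad \lambda=n^{-a-6},\quad d_0=\Big\lceil\frac{2\log n}\lambda\Big\rceil,\quad b=\Big\lfloor\frac n{8\log T}\Big\rfloor,\quad \sigma=b^{-1/2}.$$
Features lie in a sufficiently large finite set $\Xi$. Each has a bias $p_\xi\in[0,1]$. A record has independent coordinates $z(\xi)\sim\mathrm{Bernoulli}(p_\xi)$. A feature is *good* if $p_\xi\le1/2-\sigma$, and *bad* otherwise.

For the lower bound, draw the biases independently from $\mathrm{Beta}(b,b)$. The normal limit of this law gives $\Pr(p_\xi\le1/2-3\sigma)\ge3c_1$ for an absolute $c_1>0$. The family consists of the bias vectors for which at least a $2c_1$ fraction of features satisfy this inequality. Take $\Xi$ so large that this holds with probability at least $1-n^{-2}$, and that $Q^2/|\Xi|\le n^{-2}$.

The initial state is a special root with no feature. Every other state has a feature, two registers and a status: *new, armed, dying, dead* or *target*. Targets are fixed by $K$. From any other state, draw a fresh feature and update the registers as in Appendix C, leaving them blank on a move from the root. Update the status as follows.

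- From the root, it becomes new if the feature is good, and dying otherwise.
- From dying or dead, it becomes dead.
- From new or armed, a bad feature makes it dying.
- From new or armed, a good feature advances it one step along new → armed → target with probability $1/T$. Otherwise it is unchanged.

The loss is $0$ at targets, $r_0:=3/4-\sigma$ at the root, and $(1+z(\xi))/2$ elsewhere. Non-targets have risk at least $1/2$. An accurate learner therefore outputs a target with probability at least $3/4$.

Let $K_1$ consist of the moves that leave the root or change a register or the status. At most six can occur in succession. After such a move, given the registers and status, the feature is uniform on:

- the good features, for new, armed and target;
- the bad features, for dying;
- all features, for dead.

The remaining kernel $K_0$ is symmetric on each of these sets. Lemma C.1 applies and gives $\mu(\mathrm{root})\ge1/(7Q^6)$. Finally, apply random names. In the ideal forest, we identify all descendants of a target with that target.

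### E.2 The Stable Learner

Use
$$U_S=\beta(R_S-r_0)_+,\qquad \beta=8\log T/\sigma .$$
This potential is nonnegative and vanishes at the root, so $B=O(\log n)$. Also $\kappa=2\beta/n=O(\sqrt{\log n/n})$. Thus $\tau=O(\log n/\sqrt n)$.

By Hoeffding's inequality, a feature's empirical mean differs from its bias by more than $\sigma/2$ with probability at most $2T^{-2}$. With probability $1-o(1)$, at most a $T^{-3/2}$ fraction of features have such an error.

On this event, at least a $c_1$ fraction of features are good and have $U_S=0$. Every correctly estimated bad feature has $e^{-U_S}\le T^{-2}$. The law on features proportional to $e^{-U_S}$ therefore gives mass $O(T^{-3/2})$ to bad features.

Under $K$, the first accepted feature has exactly this law. Until a target is reached, the feature then follows a stationary Metropolis chain with jump rate at most one. By stationarity, the chance of entering a bad feature before time $CT$ is $O(T^{-1/2})$.

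Good features with zero potential arrive at rate at least $c_1$ and are always accepted. Each advances the status with probability $1/T$. For a large constant $C$, the chain reaches a target by time $CT$ with probability at least $0.9$. Replacing $K$ by $\tilde K$ changes this by $o(1)$.

The learner with horizon $CT$ is thus accurate, and Theorem 1 proves (i).

### E.3 The Lower Bound

We may assume that the deletions have expected total cost at most $nT$ on every problem. Lemma C.2 then applies to the unlearner and to each retraining run.

Up to a further error $O(n^{-2})$, the problem belongs to the family and no feature is drawn twice. We may therefore generate the ideal run from a complete forest with $Q$ roots and $Q$ children per node. Its nodes carry independent biases, record bits and transition coins.

A *stem* is a path from a root to depth $d_0$. For a stem, define
$$Y_i=\sum_{t\le d_0}w_t\big(z_i(\xi_t)-p_{\xi_t}\big),\qquad I=\{i:Y_i\le-\omega\},\qquad \omega=\frac{\sqrt b}{2n}.$$
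We say that the stem *traces* the records in $I$.

**Step 1: targets have stems.** Give each node separate coins for arming and for entering a target. Consider a modified run that ignores arming coins at depths at most $d_0$. Those coins are independent of the modified run.

The algorithm sees a difference only if a proposal has both a successful target coin and an ancestor with a successful ignored coin. This has probability at most $Qd_0/T^2=o(1)$. Hence, with probability $1-o(1)$, every discovered target has depth greater than $d_0$. All features on its stem are good.

**Step 2: these stems trace many records.** For one feature, put
$$\Gamma=\sum_{i=1}^n(z_i-p)-2b(p-\tfrac12).$$
The posterior mean of $p$ given the bits is $(b+\sum_i z_i)/(2b+n)$. Thus $\mathbb E[\Gamma\mid z_1,\dots,z_n]=0$, and $|\Gamma|\le2n$.

Condition on all bits in the forest, the algorithm's coins and the deletion order. For a fixed stem, Hoeffding's inequality gives
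$$\Pr\Big(\sum_{t\le d_0}w_t\Gamma_t>1\Big)\le e^{-1/(8n^2\lambda)}=e^{-n^{a+4}/8}. \tag{5}$$

Under this conditioning, and given the random names, the explored forest is determined by the set of calls that enter a target from a non-target. With probability $1-o(1)$, there are at most $2Q/T$ such calls. There are at most $(Q+1)^{2Q/T}$ candidate sets of that size, and each determines at most $Q$ stems.

Since $Q/T=n^{a+2}$, a union bound in (5) covers all explored stems. With probability $1-o(1)$, every explored stem with only good features therefore satisfies
$$\sum_iY_i\le1-2b\sigma(1-n^{-2})\le-\sqrt b .$$
Its traced set then has $\sum_{i\in I}Y_i\le-\sqrt b/2$.

Now condition on the biases instead. For a fixed stem and nonempty $J\subseteq[n]$, Hoeffding's inequality gives
$$\Pr\Big(\sum_{i\in J}Y_i<-C\sqrt{|J|}\log n\Big)\le e^{-2C^2\log^2n/\lambda}.$$
The complete forest has at most $2^nQ^{d_0+1}=e^{O(\log^2n/\lambda)}$ pairs of a stem and a set. For large $C$, with probability $1-o(1)$, none of these events occurs. Taking $J=I$ shows that every discovered target has
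$$|I|\ge\alpha n,\qquad \alpha:=c/\log^3n. \tag{6}$$

**Step 3: releases rarely trace deleted records.** Fix the deletion order, a release $j$ and a record $i$ deleted by then. For registers holding features $\xi'$ and $\xi''$, use the test
$$\varphi_i=\big(z_i(\xi')-p_{\xi'}\big)\big(z_i(\xi'')-p_{\xi''}\big),$$
with value zero if either register is blank.

Given the problem, the retrained model is independent of $z_i$. Only the event $\xi'=\xi''$ contributes to its expectation. By (2), this event has probability at most $\lambda+O(n^{-2})$.

For the unlearner, (2) gives $\mathbb E\varphi_i=\mathbb E\tilde Y_i^2$, where $\tilde Y_i=\sum_{t<d}w_t(z_i(\xi_t)-p_{\xi_t})$ uses the whole released path. If that path has depth greater than $d_0$, then $|\tilde Y_i-Y_i|\le n^{-2}\le\omega/2$.

Apply the certificate for each problem and dataset, and average. It yields $\mathbb E\tilde Y_i^2\le2\gamma+O(n^{-2})$. Hence
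$$\Pr(\theta_j\text{ has depth above }d_0\text{ and traces }i)\le\frac{8\gamma+O(n^{-2})}{\omega^2}\le\frac\alpha{200}. \tag{7}$$
The last step uses $\omega^2\ge c/(n\log n)$ and the hypothesis on $\gamma$.

**Step 4: old stems cannot be reused.** Let $\ell=\lceil32\log Q/\alpha\rceil=O(\log^4n)$, and fix $\ell\le j\le n/2$.

Combine accuracy, the certificate, (6), (7) and Markov's inequality. With probability at least $3/4-0.03-o(1)$, release $j$ is a target whose stem traces:

- at least $\alpha n/2$ undeleted records; and
- fewer than $\alpha\ell/4$ of the last $\ell$ deleted records.

Condition on the complete forest and the run through release $j-\ell$. The next $\ell$ deletions form a uniform subset of the remaining records. Consider an already explored stem that traces at least $\alpha n/2$ of those records. By the Chernoff bound for sampling without replacement, it traces fewer than $\alpha\ell/4$ of these deletions with probability at most $e^{-\alpha\ell/16}\le Q^{-2}$.

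There are at most $Q$ explored stems. So, with probability at least $0.7$, the unlearner discovers a new target during these $\ell$ deletions. This also holds in the real run.

A real proposal from a non-target enters a target with probability at most $1/T$. The window therefore has expected cost at least $0.7T$. Summing over $\lfloor n/(2\ell)\rfloor$ disjoint windows gives expected deletion cost at least $cnT/\log^4n$, averaged over the family. Some problem has at least this cost, proving (ii). ∎
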